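\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\aff}{aff}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eql}{\stackrel{\mathrm{law}}{=}}

\title{A short proof of the integration formula for the hyperplane\\
through spherically symmetric samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Tong and Huang found the distribution of the distance from the origin to the
hyperplane through $d$ i.i.d.\ spherically symmetric points in $\R^d$, $d\ge 2$.
Their formula expresses the expected facet number of a random convex hull through the
radial distribution. We give a short proof of it for every $d\ge 2$ and every radial
distribution. The idea is to replace one of the points by a random direction and to
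find the distance to the resulting hyperplane in two ways. The formula then follows
from its planar case by induction, with no integral to evaluate in the inductive step.
\end{abstract}

\section{Introduction}\label{sec:intro}

Draw $X_1,\dots,X_N$ independently from a spherically symmetric distribution on
$\R^d$, $d\ge2$, and let $F_N$ count the facets of their convex hull. For points in
general position, $X_1,\dots,X_d$ span a facet exactly when all the other points lie
on one side of the hyperplane through them. By symmetry, the conditional probability
of this event depends only on the distance $D$ from the origin to that hyperplane.
The main task in computing $\E[F_N]$ is therefore to find the law of $D$.

The study of $\E[F_N]$ goes back to R\'enyi and Sulanke \cite{renyi}. Carnal
\cite{carnal} found the law of $D$ for spherically symmetric distributions in the
plane. In higher dimensions, Raynaud \cite{raynaud} treated Gaussian samples and
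uniform samples from a ball, and Dwyer \cite{dwyer} estimated the order of $\E[F_N]$
for three broad types of tail. The law of $D$ for a general radial distribution and a
general $d$ is the main theorem of Zhao, Tong and Huang \cite[Theorem~1]{zhao}. Their
proof rests on a long evaluation of integrals that depend on the dimension.

This paper gives a simpler proof of that theorem. We read it as an identity in law:
project the $d$ points onto a fixed plane, take the smallest of the $d$ lengths, and
multiply it by the absolute cosine of an independent uniform angle; the result is
distributed as $D$. In this form the theorem passes from dimension $d-1$ to dimension
$d$ by orthogonal projections and the cancellation of the cosine factor.
Section~\ref{sec:related} compares the argument with earlier work.
Section~\ref{sec:formula} states the theorem, and Section~\ref{sec:families} checks
it on three families of distributions. The complete proof is in
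Appendix~\ref{app:proof}.

We use the following notation. The vector $X=(X^{(1)},\dots,X^{(d)})$ has the common
law of the samples, which is invariant under all orthogonal maps. For an affine
subspace $A$, let $\delta(A)$ be its distance from the origin. Put
\[
 D=\delta(\aff(X_1,\dots,X_d)),\qquad
 R_i=\sqrt{(X_i^{(1)})^2+(X_i^{(2)})^2},\qquad
 M_n=\min(R_1,\dots,R_n),
\]
where $\aff$ denotes the affine hull. As in \cite{zhao}, the tail functions are
\[
 F(x)=P(|X|\ge x),\quad G(x)=P(X^{(1)}\ge x),\quad
 H(x)=P(D\ge x),\quad K(x)=P(R_1>x).
\]
For a non-increasing function $f$, we write $|\dd f|$ for the Stieltjes measure of
$-f$, and $\int_x^\infty$ is taken over the open interval $(x,\infty)$. The angle
$\Theta$ is uniform on $[0,2\pi)$ and independent of all other variables, and
$C=|\cos\Theta|$. The symbol $\eql$ means equality in distribution.

\section{Related work}\label{sec:related}

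The proof in \cite[Appendix~A]{zhao} is the only earlier one that we know for general
$d$ and a general radial distribution. It has two parts. The first shows that the
distance to the affine hull of $d-1$ samples has tail $K^{d-1}$. For this, the law of
the distance to the line through two samples in $\R^d$ is written as a triple integral
(Lemma~1 there). A transform of this law is computed by differentiation, binomial
expansion and two substitutions (Lemma~4 there). The integral that remains is
evaluated by a recurrence and a differential equation (Lemma~3 there). An induction on
the dimension, using that $K$ is unchanged by projection, then gives $K^{d-1}$. The
second part adds the last sample by projecting onto a plane and applying Carnal's
calculation.

We keep the second part, the intermediate claim about $K^{d-1}$, and the use of
induction on the dimension. Our contribution is Step~2 of Appendix~\ref{app:proof},
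which obtains that claim without any of the three lemmas just described. Of our own
lemmas, the first is Carnal's planar calculation \cite{carnal}, the second is a
standard fact about the uniform distribution on a sphere (also
\cite[Lemma~2]{zhao}), and the third is a special case of the Cram\'er--Wold theorem
\cite{cramer}. Each is proved below in a few lines.

For Gaussian, beta and beta prime samples, the distance to the affine hull can be
obtained from the decomposition of Ruben and Miles \cite{ruben}; see Grote, Kabluchko
and Th\"ale \cite[Theorem~2.7]{grote}. Kabluchko, Temesvari and Th\"ale \cite{ktt}
computed $\E[F_N]$ for the last two families by the Blaschke--Petkantschin formula.
These results use the special form of the densities. Lowering the dimension by
projecting along a random direction is a classical device of integral geometry,
familiar from the formulas of Cauchy and Kubota. We use this device, but no formula
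from that theory.

\section{Integration formula}\label{sec:formula}

Suppose that $P(X=0)=0$ and $N\ge d+1$. The description of facets in
Section~\ref{sec:intro} gives the classical formula \cite{carnal,raynaud}
\begin{equation}\label{eq:facets}
 \E[F_N]=\binom Nd\int_0^\infty
 \left[G(x)^{N-d}+(1-G(x))^{N-d}\right]|\dd H(x)|.
\end{equation}
Here $G$ is the tail of a single coordinate, while $H$ involves $d$ samples at once.
The following theorem determines $H$ from $F$. Formulas \eqref{eq:H} and \eqref{eq:K}
are Theorem~1 of \cite{zhao}, and \eqref{eq:law} is the probabilistic form of
\eqref{eq:H}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $X_1,\dots,X_d$ be i.i.d.\ and spherically symmetric in $\R^d$.
Then
\begin{equation}\label{eq:law}
 D\eql C\,\min(R_1,\dots,R_d).
\end{equation}
For every $x>0$,
\begin{align}
 H(x)&=\frac2\pi\int_x^\infty\arccos\frac xy\;|\dd (K^d(y))|,\label{eq:H}\\
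 K(x)&=\int_x^\infty\left(1-\frac{x^2}{y^2}\right)^{\frac{d-2}2}|\dd F(y)|.
 \label{eq:K}
\end{align}
\end{theorem}

No density or moment is assumed, and $|X|$ may have atoms. If $P(X=0)=0$, then
\eqref{eq:H} and \eqref{eq:K} also hold at $x=0$, where both read $1=1$. For $d=2$,
\eqref{eq:H} is Carnal's formula. We prove the theorem in Appendix~\ref{app:proof}.

\section{Three distribution families}\label{sec:families}

By \eqref{eq:law}, $D\eql|Y^{(1)}|$, where $Y$ is a spherically symmetric vector in
the plane with $P(|Y|>y)=K^d(y)$. We apply this to one example of each type of tail
considered in \cite{carnal,dwyer,zhao}. The three answers are known and agree with
\cite[Theorem~2.7]{grote}, after rescaling in the first case. They serve only as
checks. For the asymptotics of $\E[F_N]$ that are derived from \eqref{eq:facets} and
\eqref{eq:H}, we refer to \cite[Section~4]{zhao}.

\subsection{Polynomial tails}
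The multivariate $t$-distribution with $k>0$ degrees of freedom has
$K(y)=(1+y^2/k)^{-k/2}$. The density of $Y$ at $u\in\R^2$ is then proportional to
$(1+|u|^2/k)^{-kd/2-1}$. Hence the density of $D$ on $(0,\infty)$ is proportional to
$(1+x^2/k)^{-(kd+1)/2}$.

\subsection{Exponential tails}
The standard Gaussian distribution has $K(y)=e^{-y^2/2}$. Then $Y$ is Gaussian, and
$D$ is distributed as the absolute value of a centred normal variable with variance
$1/d$.

\subsection{Truncated tails}
A density proportional to $(1-|v|^2)^q$ on the unit ball of $\R^d$, with $q>-1$, has
$K(y)=(1-y^2)^{q+d/2}$ for $0\le y\le1$. The density of $Y$ on the unit disc is then
proportional to $(1-|u|^2)^{dq+d^2/2-1}$. Hence the density of $D$ on $(0,1)$ is
proportional to $(1-x^2)^{dq+(d^2-1)/2}$.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Since $\Theta$ is uniform,
\begin{equation}\label{eq:C}
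 P(Cy>x)=P(Cy\ge x)=\frac2\pi\arccos\frac xy\qquad\text{for }0<x\le y.
\end{equation}

\begin{lemma}\label{lem:plane}
Let $p\in\R^2$ be fixed and non-zero, and let $Z$ be spherically symmetric in $\R^2$
with $P(Z=0)=0$. Then $\delta(\aff(p,Z))\eql C\min(|p|,|Z|)$.
\end{lemma}

\begin{proof}
Put $y=|p|$ and condition on $|Z|=z$. Both sides lie in $[0,\min(y,z)]$, so it
suffices to compare their tails at $0<x<\min(y,z)$. Write
$x=y\cos\alpha=z\cos\beta$ with $\alpha,\beta\in(0,\pi/2)$. The angle $\phi$ between
$p$ and $Z$ is uniform on $[0,\pi]$. The distance in question is an altitude of the
triangle $0pZ$, and
\begin{align*}
 \frac{yz\sin\phi}{\sqrt{y^2+z^2-2yz\cos\phi}}>x
 &\iff \sin^2\phi>\cos^2\alpha+\cos^2\beta-2\cos\alpha\cos\beta\cos\phi\\
 &\iff |\cos\phi-\cos\alpha\cos\beta|<\sin\alpha\sin\beta\\
 &\iff |\alpha-\beta|<\phi<\alpha+\beta.
\end{align*}
This event has probability
$\frac2\pi\min(\alpha,\beta)=\frac2\pi\arccos\frac{x}{\min(y,z)}$, in agreement with
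\eqref{eq:C}.
\end{proof}

The next lemma is needed only for \eqref{eq:K}.

\begin{lemma}\label{lem:sphere}
If $U$ is uniform on the unit sphere of $\R^d$, $d\ge2$, and $0\le r<1$, then
\[
 P\big((U^{(1)})^2+(U^{(2)})^2>r^2\big)=(1-r^2)^{\frac{d-2}2}.
\]
\end{lemma}

\begin{proof}
Write $U=g/|g|$ with independent standard normal coordinates $g_1,\dots,g_d$. Put
$c=r^2/(1-r^2)$ and $W=\sum_{j\ge3}g_j^2$. The event is $\{g_1^2+g_2^2>cW\}$. Since
$P(g_1^2+g_2^2>s)=e^{-s/2}$ for $s\ge0$, its probability is
$\E[e^{-cW/2}]=(1+c)^{-(d-2)/2}=(1-r^2)^{(d-2)/2}$.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $S$ and $T$ be non-negative random variables independent of $\Theta$. If
$CS\eql CT$, then $S\eql T$.
\end{lemma}

\begin{proof}
The characteristic function of the vector $S(\cos\Theta,\sin\Theta)$ at $t\in\R^2$ is
$\E[e^{i|t|S\cos\Theta}]=\E[\cos(|t|\,CS)]$. So the law of $CS$ determines the law of
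this vector, and hence the law of its length $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with \eqref{eq:law}. Both sides vanish when some $X_i$ is zero. By
conditioning on the complementary event, we may assume that $P(X=0)=0$. Every
hyperplane then has probability zero, so $X_1,\dots,X_d$ are almost surely linearly
independent. We use two facts about orthogonal projections.
\begin{itemize}
\item[(a)] Let $B$ be an affine subspace and $V$ a linear subspace with $B+V=B$.
Projecting $B$ onto $V^\perp$ does not change $\delta(B)$. Indeed, the image is
$B\cap V^\perp$, which contains the point of $B$ nearest to the origin.
\item[(b)] In orthonormal coordinates, the projection of $X$ onto a fixed linear
subspace of dimension $m\ge2$ is distributed as $(X^{(1)},\dots,X^{(m)})$. It is
therefore spherically symmetric and almost surely non-zero, and it has the same
function $K$ as $X$.
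\end{itemize}
Let $A=\aff(X_1,\dots,X_{d-1})$ and $\rho=\delta(A)$. As $A$ has dimension $d-2$, the
orthogonal complement of its direction space is a plane. Let $Q$ be the orthogonal
projection onto this plane. It maps $A$ to a single point $p$, and $|p|=\rho>0$.

\medskip\noindent
\emph{Step 1: add the last point to $A$.}
By (a), $D=\delta(\aff(p,QX_d))$. Condition on $X_1,\dots,X_{d-1}$, which fixes $Q$
and $p$. By (b), $QX_d$ is then spherically symmetric in the plane, and its length is
distributed as $R_d$. Lemma~\ref{lem:plane} gives
\begin{equation}\label{eq:step}
 D\eql C\min(\rho,R_d).
\end{equation}
For $d=2$ we have $\rho=R_1$, so this is \eqref{eq:law}.

\medskip\noindent
\emph{Step 2: add a random direction to $A$.}
Let $d\ge3$, and assume \eqref{eq:law} in dimension $d-1$. Take a uniform unit vector
$U$ in $\R^d$, independent of the samples, and put $B=A+\R U$. We find the law of
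$\delta(B)$ in two ways, each time using (a).

First condition on the samples and apply $Q$. The image of $B$ is the line through
$p$ with direction $QU$. This direction is uniform in the plane, so
$\delta(B)\eql\rho\,|\sin\Theta|\eql C\rho$.

Now condition on $U$ instead, and project onto $U^\perp$. The image of $B$ is the
affine hull of the projections of $X_1,\dots,X_{d-1}$. By (b), these are $d-1$ i.i.d.\
spherically symmetric points in a space of dimension $d-1$, with the same function
$K$. The induction hypothesis gives $\delta(B)\eql CM_{d-1}$.

Thus $C\rho\eql CM_{d-1}$, and Lemma~\ref{lem:cancel} yields $\rho\eql M_{d-1}$. Both
$\rho$ and $M_{d-1}$ are independent of $(C,R_d)$, so \eqref{eq:step} becomes
\[
 D\eql C\min(M_{d-1},R_d)=CM_d.
\]
This proves \eqref{eq:law} for all $d\ge2$.

\medskip\noindent
\emph{Step 3: read off the formulas.}
By independence, $P(M_d>y)=K^d(y)$. Conditioning on $M_d=y$ in \eqref{eq:law} and
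using \eqref{eq:C} gives \eqref{eq:H}. Given $|X|=y>0$, the vector $X/y$ is uniform on
the unit sphere, so Lemma~\ref{lem:sphere} with $r=x/y$ gives \eqref{eq:K}. In both
cases the values $y\le x$ contribute nothing.
\end{proof}

\end{document}
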